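# Compressing the Positional Encodings of Padded Transformers: One Bit Costs log\* N Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Padded transformers of constant precision and logarithmic width recognize exactly $\mathsf L$-uniform $\mathsf{AC}^0$. The constructions behind this equivalence give every token $\Theta(\log N)$ bits of positional encoding (PE). We ask how many of these bits are needed, and answer the question for causally masked transformers. With $\beta\ge1$ PE bits per token and precision $b\ge7$, every language in $\mathsf L$-uniform $\mathsf{AC}^0$ is recognized in $\log^*N-\log^*(\beta+b)+O(1)$ layers. This is optimal up to the additive constant, regardless of width and padding. Consequently, constant-depth, constant-precision transformers capture the class if and only if $\beta$ is at least some fixed iterate of the logarithm, while for constant $\beta$ every additional bit increases expressivity. With $\log^dN$ loops, a single fixed binary sequence serves as the PE for all of $\mathsf{FO}$-uniform $\mathsf{AC}^d$. The results cover both softmax and average hard attention.

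## 1 Introduction

Circuit complexity describes exactly what transformers compute once filler symbols are appended to their input. Building on London & Kanade (2025) and Merrill & Sabharwal (2025), Svete et al. (2026) show that constant-precision padded transformers recognize $\mathsf L$-uniform $\mathsf{AC}^0$ at constant depth and $\mathsf{FO}$-uniform $\mathsf{AC}^d$ with $\log^dN$ loops. These equivalences survive changes of attention type and width, provided the *volume* (width times precision) is $\Omega(\log N)$. That is the space a token needs to store its own address.

However, having room for an address and being told the address are different resources, and these constructions use both. We keep the first and ration the second: **how many bits of position must a token be given, and what does it cost to work out the rest?**

Earlier work covers the extremes. At logarithmic precision, causal attention recovers positions without any PE (Kazemnejad et al., 2023; Merrill & Sabharwal, 2024), and padded transformers reach $\mathsf{TC}^0$ without one (Merrill & Sabharwal, 2025; see also arXiv:2612.47198). At constant precision, circuit simulations use PEs of at least $\log N$ bits (Li et al., 2024; London & Kanade, 2025; Svete et al., 2026). Finite-valued PEs have been studied for models of fixed size, where they act as numerical predicates (Yang et al., 2024; Li & Cotterell, 2025; Jerad et al., 2026). To our knowledge, the exchange rate between PE bits and depth has not been determined.

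| PE bits per token | Layers needed for the copy language | Constant-depth expressivity |
|---|---|---|
| $0$ | $\Omega(N)$ | less than with one bit |
| constant $\beta\ge1$ | $\log^*N\pm O(1)$ | strictly increasing in $\beta$ |
| $\log^{(k)}N$, $k$ fixed | $O(1)$ | $\mathsf L$-uniform $\mathsf{AC}^0$ |
| $\Theta(\log N)$ ⋆ | $O(1)$ | $\mathsf L$-uniform $\mathsf{AC}^0$ |

*Figure 1. Causal padded transformers of constant precision and logarithmic width. Here $\log^{(k)}$ is the $k$-fold logarithm, and ⋆ marks the regime of London & Kanade (2025) and Svete et al. (2026).*

We establish the following results, summarized in Figure 1.

1. **An exact exchange rate.** Restricting PEs to $\beta$ bits costs $\log^*N-\log^*(\beta+b)\pm O(1)$ layers. Each layer can exponentiate the length of the address a token knows, and no width makes it asymptotically faster.
2. **A threshold at constant depth.** PEs of $\log\log\log N$ bits, or any other fixed iterate of the logarithm, give all of $\mathsf L$-uniform $\mathsf{AC}^0$. No smaller budget does.
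3. **A bit-by-bit hierarchy.** At constant depth, $\beta+1$ bits are strictly more expressive than $\beta$ bits for every constant $\beta$.
4. **One fixed bit suffices with looping.** Svete et al. (2026) suggest that constant-precision transformers may need the full power of logspace-computed PEs to benefit from looping. Under causal masking, one bit that depends on neither the language nor the input length is enough.

## 2 Preliminaries

We use the framework of Svete et al. (2026) with a strict causal mask. An input $w\in\{0,1\}^N$ is followed by padding symbols, for a total length $n$. Positions are numbered from $0$, and the answer is read at position $n-1$. Logarithms are in base two, and $\log^*x$ is the least $k$ with $\log^{(k)}x\le1$.

**Fixed-point arithmetic.** At precision $b$, the representable numbers $\mathbb F_b$ are the multiples of $2^{-b}$ in $[-B,B]$, where $B=2^b-2^{-b}$. Every operation is followed by rounding $[\cdot]$ to a nearest element of $\mathbb F_b$. The operation $\operatorname{sum}_b$ adds from left to right, clipping to $[-B,B]$ after each addition.

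**Transformers.** The initial state $h_i\in\mathbb F_b^D$ is a symbol embedding plus a PE. A layer forms queries, keys and values $q_i,k_i,v_i$ linearly from $h_i$, and scores $s_{ij}=\langle q_i,k_j\rangle$ for $j<i$. Softmax attention (SMAT) sets $e_{ij}=[\exp(s_{ij}/\tau)]$. Average hard attention (AHAT) sets $e_{ij}=1$ at the maximal scores and $0$ elsewhere. Both then compute

$$Z_i=\operatorname{sum}_b\,(e_{ij})_{j<i},\qquad y_i=\operatorname{sum}_b\Big(\big[\,[e_{ij}/Z_i]\,v_j\big]\Big)_{j<i},\tag{1}$$

with $y_i=0$ if $Z_i=0$. The new state is $g_i+f(g_i)$, where $g_i=h_i+y_i$. As in London & Kanade (2025), $f$ is a ReLU network of constant depth and width $O(D)$.

Our constructions use one head and $\tau=1$. Like those of Svete et al. (2026), they omit layer normalization. Our impossibility results allow any number of heads and arbitrary position-wise maps, including layer normalization. A looped layer counts once per iteration.

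**Transformer families.** A family is $\mathsf L$-uniform if its weights, PEs, padding length and loop counts are computable in space $O(\log N)$. It may have a constant number of consecutive looped blocks.

**Definition 2.1 ($\beta$-bit PE).** A PE has $\beta$ bits if it takes at most $2^\beta$ distinct values on the $n$ positions.

**Notation.** We write $\mathsf{LPT}^d[\beta]$ for the languages recognized by $\mathsf L$-uniform causal families with constant precision, width $O(\log N)$, polynomial padding, $\Theta(\log^dN)$ loops and $\beta$-bit PEs. We use the following containments.

**Theorem 2.2 (Svete et al., 2026).** *For every $\beta$, $\mathsf{LPT}^0[\beta]\subseteq\mathsf L$-uniform $\mathsf{AC}^0$. For $d\ge1$, $\mathsf{LPT}^d[\beta]\subseteq\mathsf{FO}$-uniform $\mathsf{AC}^d$.*

Call $\beta(N)\ge1$ and $b(N)\ge7$ *admissible* if they are $O(\log N)$ and logspace-computable. Define

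$$\Lambda(N)=\max\{0,\ \log^*N-\log^*(\beta+b)\}.$$

The language $\mathrm{COPY}$ contains the strings whose first $\lfloor N/2\rfloor$ symbols equal the next $\lfloor N/2\rfloor$. It is in $\mathsf{FO}$-uniform $\mathsf{AC}^0$.

## 3 Transformers Can Compute Their Own Addresses

**Intuition: A PE that runs a counter.** Uniform causal attention computes scaled prefix sums, one per coordinate. Suppose each token knows its position modulo $2^k$. It can then interpret its PE bit as an instruction that depends on this residue, such as "add one to coordinate 17". A block of $2^k$ tokens has room to update a register of nearly $2^k$ bits. We choose the instructions so that the register counts blocks. One layer then extends a $k$-bit address to nearly $2^k$ bits.

Each scale needs only a sparse set of positions, so all scales fit in one binary sequence.

**Lemma 3.1 (Addressing).** *Let $\beta,b$ be admissible and $n\le\operatorname{poly}(N)$. There are a $\beta$-bit PE and a single layer of precision $b$ and width $O(\log N)$ with the following property. After $\Lambda(N)+O(1)$ iterations, and after every later iteration, each position $i<n$ holds the binary encoding of $i$.*

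*The first PE bit can be prescribed arbitrarily at the* free positions *$i\equiv4\pmod 8$. The construction is $\mathsf L$-uniform if $n$ and the prescribed bits are logspace-computable.*

All proofs appear in Appendix B. For $\beta=1$, $b=7$ and zeros at the free positions, the PE is a prefix of one infinite sequence. We call it the **clock** $c^\star$. Its $i$th bit is computable in time polynomial in $\log i$.

A sufficiently wide feedforward network can look up any PE from the address. Thus:

**Corollary 3.2.** *Let $\beta,b$ be admissible. Every causal $L$-layer transformer of precision $b$, polynomial width and polynomial padding is equivalent to one with $\beta$-bit PEs, $L+\Lambda(N)+O(1)$ layers, polynomial width, and the same precision and padding.*

## 4 Compressed PEs Cost Iterated-logarithmic Depth

We now bound expressivity from both sides.

### 4.1 Lower Bound

Addresses suffice to simulate circuits even at logarithmic width. London & Kanade (2025) use one padding token per wire and store its endpoints in the PE. We use one token per *potential* wire. Its address names the endpoints, so the PE only has to say whether the wire exists.

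**Lemma 4.1.** *Let $\beta,b$ be admissible. Every language in $\mathsf L$-uniform $\mathsf{AC}^0$ is recognized by an $\mathsf L$-uniform polynomially padded family with $\beta$-bit PEs, precision $b$, width $O(\log N)$ and $\Lambda(N)+O(1)$ layers.*

### 4.2 Upper Bound

Every sum in (1) is a clipped counter. Let $A$ be an alphabet of $m$ letters and let $R\ge1$ be an integer. Each $\gamma\in\{-R,\dots,R\}^A$ defines a counter that starts at $0$ and, on reading $a$, adds $\gamma(a)$ and clips to $[-R,R]$. The **signature** of a word is the tuple of final values of all these counters.

There are exponentially many counters, so the obvious bound on the number of signatures is doubly exponential in $m$. That bound would lose a factor of two in depth. In fact, the counters are strongly dependent.

**Lemma 4.2.** *For $m\ge3$, the words over $A$ have at most $2^{m^{48R}}$ distinct signatures.*

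Analogous counts are studied as *free spectra* of finite monoids, and a singly exponential bound is known for the Brandt monoid (see Kitaev & Seif, 2008). Our proof combines two standard tools. One describes a reflected walk through its running extrema (cf. Kruk et al., 2007). The other replaces many polynomial constraints by a basis (cf. Jansen & Pieterse, 2019).

Lemma 4.2 limits each layer to one exponential, much as a communication round is limited in distributed coloring (Cole & Vishkin, 1986; Linial, 1992).

**Lemma 4.3.** *Consider a causal transformer of any width with $L$ layers, precision $b$ and $\beta$-bit PEs. There is a deterministic automaton reading (symbol, PE) pairs whose state before each position, together with the pair at that position, determines the transformer's output there. Its number of states $M$ satisfies*

$$\log^*M\le L+\log^*(\beta+b)+O(1),$$

*where the constant is absolute.*

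The two bounds meet.

**Theorem 4.4 (The cost of compressing PEs).** *For admissible $\beta$ and $b$, every language in $\mathsf L$-uniform $\mathsf{AC}^0$ is recognized in $\Lambda(N)+O(1)$ layers, with logarithmic width and polynomial padding. Conversely, every causal transformer with $\beta$-bit PEs and precision $b$ that decides $\mathrm{COPY}$ at length $N$ has at least $\Lambda(N)-O(1)$ layers, whatever its weights, width and padding.*

**The constant-depth picture.** Fixing depth and precision gives a collapse above a threshold and a strict hierarchy at the bottom.

**Theorem 4.5.**

*(a) For admissible $\beta$, the class $\mathsf{LPT}^0[\beta]$ equals $\mathsf L$-uniform $\mathsf{AC}^0$ if and only if there is a $k$ such that $\beta(N)\ge\log^{(k)}N$ for all large $N$.*

*(b) For every constant integer $\beta\ge0$, $\mathsf{LPT}^0[\beta]\subsetneq\mathsf{LPT}^0[\beta+1]$.*

## 5 Looped Padded Transformers Need Only One Fixed Bit

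In Lemma 4.1, the PE still describes the circuit. For $\mathsf{FO}$-uniform circuits, a token can instead decide from its address whether its wire exists.

**Theorem 5.1.** *Consider $\mathsf L$-uniform causal families with constant precision, logarithmic width, polynomial padding, and the fixed PE $c^\star$. With $\log^*N+O(1)$ layers they recognize every language in $\mathsf{FO}$-uniform $\mathsf{AC}^0$. For every $d\ge1$, with $\Theta(\log^dN)$ loops they recognize exactly $\mathsf{FO}$-uniform $\mathsf{AC}^d$.*

Neither the bit nor the mask can be removed. Part (a) below is the familiar insensitivity of finite-precision attention to long runs (cf. Guo et al., 2026), included for comparison. Part (b) follows from Lemma 4.2.

**Proposition 5.2.** *Suppose a constant-precision transformer of any width and padding decides $\mathrm{COPY}$ at length $N$.*

*(a) If it is causal and $\beta=0$, it has $\Omega(N)$ layers.*

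*(b) If it is unmasked, then $\beta=\Omega(\log N)$, whatever its depth.*

## 6 Discussion

**The role of volume.** Logarithmic volume is useful only if the model can fill it. At constant depth, precision and $\beta$, the proof of Lemma 4.3 shows that only constantly many distinct states ever occur, however wide the model is.

**The role of precision.** Precision and PE bits enter Theorem 4.4 only through their sum. Once there is one PE bit, either resource can supply the first few bits of the address. At logarithmic precision the cost is constant, consistent with the known constructions that use no PE.

**The role of masking.** With unrestricted PEs, the characterizations of Svete et al. (2026) do not depend on masking. With compressed PEs they do. A looped causal model needs one bit per token, and an unmasked model needs $\Omega(\log N)$.

**The role of arithmetic.** The addressing construction uses the fact that the normalizer $Z_i$ saturates, so uniform attention weights never vanish. The symbol-detection gadget of Svete et al. (2026) rests on the same fact. We do not claim the construction for conventions under which these weights round to zero, such as that of Li & Cotterell (2025). The additive constants are unoptimized and exceed $\log^*N$ at practical lengths.

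## 7 Conclusion

A causal padded transformer can reconstruct its addresses from one bit per token. At constant precision this takes $\log^*N\pm O(1)$ layers, a cost absorbed by logarithmic looping. At constant depth, the equivalence with $\mathsf{AC}^0$ survives exactly down to the fixed iterates of the logarithm. An exact description of the classes below that threshold remains open.

## A Theoretical Gadgets

In our constructions, a state consists of Boolean registers, a constant coordinate equal to $1$, and scratch coordinates that are zero between layers. Attention writes only to the scratch coordinates.

### A.1 Feedforward Networks

**Lemma A.1.** *One feedforward sublayer can perform $O(D)$ tests $y>\theta$ on scratch coordinates, for constants $\theta\in\mathbb F_b$. It can then apply a constant-depth circuit of $O(D)$ unbounded-fan-in gates to the results and the registers, overwrite the registers, and clear the scratch coordinates.*

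*Proof.* The number $\operatorname{ReLU}([y-\theta])$ is $0$ if $y\le\theta$ and at least $2^{-b}$ otherwise. Multiplying it by $2^{b-1}$ and then by $2$ gives a number $z$ that is $0$ or at least $1$, respectively. The test bit is $1-\operatorname{ReLU}(1-z)$.

The same map applied to a clipped sum of bits computes OR, and $1-x$ computes NOT. Old values $x$ pass through hidden layers as $\operatorname{ReLU}(x)$ and $\operatorname{ReLU}(-x)$. The network outputs "new minus old" on each register and $-y$ on each scratch coordinate. The residual addition is then exact. ∎

### A.2 Useful Attention Patterns

**Lemma A.2 (Prefix sums).** *If all scores are zero, then under either attention type, position $i\ge1$ gives every earlier position the same weight $\omega_i\in[2^{-b},1]$. Suppose the values in some coordinate are integers, and they and all their prefix sums lie in $[-B,B]$. Then the output is $\omega_i\sum_{j<i}v_j$. If instead the values are arbitrary bits, the output is positive exactly when some earlier value is $1$.*

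*Proof.* We have $e_{ij}=1$ and $Z_i=\min(i,B)<2^b$, so $\omega_i=[1/Z_i]\in[2^{-b},1]$. Integer multiples of $\omega_i$ within $[-B,B]$ are representable, so in the first case nothing is rounded or clipped. In the second case all summands are $0$ or $\omega_i$, and clipping preserves positivity. ∎

### A.3 Circuit Evaluation

A **NOR circuit** has gates $0,\dots,2^\lambda-1$, where $2^\lambda>N$ and $\lambda=O(\log N)$. Its wire relation $E(g,h)$ holds only if $g<h$ and $h\ge N$. Gate $i<N$ has value $\neg w_i$. Gate $h\ge N$ has value $1$ exactly when no gate $g$ with $E(g,h)$ has value $1$. The output gate is $o<2^\lambda-1$.

The **wire token** $(g,h)$ is the free position $8(4^\lambda+2^\lambda h+g)+4$. We end the padding at the wire token $(o,o+1)$, so $n\le\operatorname{poly}(N)$.

**Lemma A.3.** *Suppose every position holds its address. Suppose also that each wire token can compute $E(g,h)$ from its address and PE by a common constant-depth circuit of $O(\log N)$ gates. Then one layer, followed by a second layer iterated at least $T+1$ times, evaluates a NOR circuit of depth $T$ at width $O(\log N)$.*

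*Proof.* The first layer uses Lemma A.1 to give every token a $(\lambda+1)$-bit label and a one-bit message:

- Input token $i$ has label $i$ and always sends $w_i$.
- Wire token $(g,h)$ has label $h$ and initially sends $0$.
- Every other token has label $2^\lambda$ and always sends $0$.

In the second layer, identify numbers with their bit vectors. A wire token $(g,h)$ with $g<h$ uses the query $(g,\mathbf 1-g)$. All other queries are zero. A token with label $h'$ uses the key $-B(\mathbf 1-h',h')$, and its value is its message.

For a nonzero query, the clipped score is $0$ if $h'=g$ and $-B$ otherwise. A matching earlier token exists, because the tokens $(\cdot,g)$ precede $(g,h)$. Also $[\exp(-B)]=0$. Under both attention types, the matching tokens therefore receive a common weight of at least $2^{-b}$, and all others receive $0$.

The token estimates gate $g$ to be $1$ exactly when its attention output is zero. Its new message is the conjunction of this estimate with $E(g,h)$. By induction, from iteration $t+1$ onward all estimates of gates of depth at most $t$ are correct. The last token outputs its estimate of $o$. ∎

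## B Proofs

### B.1 Proofs of the Addressing Results

**Proof of Lemma 3.1.**

*Step 1: The scales.* Set

$$k_0=\max\big\{7,\ \min\{\max(b,\beta-1),\lfloor\log\log n\rfloor\}\big\},\qquad Q=2^{k_0}=O(\log n).$$

Since $b\ge7$, either $k_0\le b$ or $k_0\le\beta-1$. For $j\ge0$, define

$$a_j=k_j-j-6,\qquad m_j=2^{a_j},\qquad k_{j+1}=k_j+m_j.$$

Then $a_0\ge1$ and $a_{j+1}=a_j+2^{a_j}-1\ge2^{a_j}$, so $\log^*a_j\ge\log^*a_0+j$. Moreover,

$$\log^*a_0\ge\min\{\log^*(\beta+b),\log^*n\}-O(1).$$

The least $J$ with $k_J\ge\log n$ thus satisfies $J\le\Lambda(N)+O(1)$.

*Step 2: The tracks.* Track $j$ consists of the positions $i\equiv2+2^{j+3}\pmod{2^{j+4}}$. The tracks are disjoint, and all their positions are congruent to $2$ modulo $8$.

Divide the positions into blocks of length $2^{k_j}$, numbered $t=0,1,\dots$. Each half of a block contains $2^{k_j-j-5}=2m_j$ positions of track $j$. Name them, in order, by the pairs $(r,+),(r,-)$ for $0\le r<m_j$.

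Track $j$ controls two vectors $X_j,Y_j$ of length $m_j$, both initially zero. If position $(r,\pm)$ has data bit $1$, it adds $\pm1$ to coordinate $r$. It acts on $Y_j$ in the first half of a block and on $X_j$ in the second half.

Reading the vectors as binary numbers modulo $2^{m_j}$, choose the data bits so that:

- the first half of block $t$ changes $Y_j$ from $\max(t-1,0)$ to $t$;
- the second half changes $X_j$ from $t$ to $t+1$.

Explicitly, $(r,+)$ has data bit $1$ exactly when bit $r$ must rise, and $(r,-)$ exactly when it must fall. All coordinates stay in $\{0,1\}$. Throughout the first half of block $t$ we have $X_j=t$, and throughout the second half we have $Y_j=t$.

*Step 3: The PE.* For even $i$, let $x_i$ be the data bit if $i$ is on a track, the prescribed bit if $i$ is free, and $0$ otherwise. Define

$$(c_i,c_{i+1})=\begin{cases}(1,1)&i\equiv0\pmod Q,\\(0,0)&i\equiv Q-2\pmod Q,\\(x_i,1-x_i)&\text{otherwise.}\end{cases}$$

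The first two cases have $i\equiv0$ or $6\pmod8$. Hence $c_i=x_i$ at all track positions and free positions.

If $k_0\le\beta-1$, the PE is $(c_i,\ i\bmod Q)$ and Step 4 is skipped. Otherwise the PE is $c_i$ alone, and $k_0\le b$.

*Step 4: Computing $i\bmod Q$ in three rounds.* A round consists of prefix sums (Lemma A.2) followed by a feedforward computation (Lemma A.1). In the first round, all tokens use value $1$. Only position $0$ receives output zero, and it marks itself.

This lets tokens test $S_i>\theta$ for any small prefix sum $S_i$ and integer $\theta\ge0$. Position $0$ subtracts $\theta$ from its value, and each token tests whether its output is positive. The test is also correct at $i=0$, where $S_0=0$.

The second round determines the height $H_i=\sum_{i'<i}(2c_{i'}-1)$. By Step 3, $H_i=0$ when $Q$ divides $i$, $H_i=2$ at all other even positions, and $H_i\in\{1,3\}$ at odd positions. Three tests reveal $H_i$, and hence $i\bmod2$. The token also computes $H_{i+1}=H_i+2c_i-1$.

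The third round uses the values

$$u_i=\mathbb 1\{H_{i+1}=2\}-(Q/2-1)\,\mathbb 1\{H_{i+1}=0\}.$$

These equal $1$ at residues $1,3,\dots,Q-3$, and the value at residue $Q-1$ cancels their sum. Therefore

$$\sum_{i'<i}u_{i'}=\big\lfloor(i\bmod Q)/2\big\rfloor.$$

At most $Q/2$ tests determine this number, and $O(Q)$ gates convert it to binary in constant depth. All values and prefix sums in the last two rounds have magnitude at most $Q/2\le B$, as Lemma A.2 requires.

*Step 5: One round per scale.* Suppose each token knows $i\bmod2^{k_j}$. Each update of a coordinate of $X_j$ or $Y_j$ is triggered by one residue modulo $2^{k_j}$ together with $c_i=1$. The trigger is a single AND of literals, which is computed and stored at the end of the preceding round.

Prefix sums of the signed triggers reveal $X_j$ and $Y_j$. The top bit of $i\bmod2^{k_j}$ selects the one that equals $\lfloor i/2^{k_j}\rfloor\bmod2^{m_j}$. The token now knows $i\bmod2^{k_{j+1}}$.

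We implement only the coordinates for the lowest $\lceil\log n\rceil$ address bits. Each takes constantly many coordinates and gates.

*Step 6: A single layer.* Give the rounds disjoint registers and scratch coordinates, and let one layer execute all of them simultaneously. Its width is $O(Q+\log n)=O(\log N)$. Each round overwrites its own registers using only the PE and the registers of earlier rounds. By induction, round $r$ is correct from iteration $r$ onward. Thus $J+O(1)$ iterations suffice.

Finally, a data bit of track $j$ at position $i$ is zero whenever $2^{k_j-1}>i$. Computing $c_i$ therefore needs only elementary arithmetic on $O(\log i+k_0)$-bit numbers, apart from the prescribed bits. The weights are likewise computable in logspace. ∎

**Proof of Corollary 3.2.** Apply Lemma 3.1. One more feedforward sublayer computes an indicator for each (position, symbol) pair and maps these indicators linearly to the original initial state, in fresh coordinates. Only one indicator is nonzero, so this is exact. Run the original layers on the fresh coordinates. The added layers have zero scores, so they work at any temperature. ∎

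### B.2 Proofs of the Depth Bounds

**Proof of Lemma 4.1.** Given an $\mathsf L$-uniform constant-depth circuit, make one copy of each gate per level, fed by the copies on the preceding level. Replace each gate by a constant-depth NOR subcircuit, and number the resulting gates level by level. This produces a constant-depth NOR circuit in logspace.

Prescribe the bit $E(g,h)$ at the wire token $(g,h)$, and $0$ at all other free positions. Apply Lemma 3.1 and then Lemma A.3. ∎

**Proof of Lemma 4.2.** We construct a short summary of a word that determines all its counters.

Add two letters $\oplus,\ominus$, and extend every $\gamma$ by $\gamma(\oplus)=R$ and $\gamma(\ominus)=-R$. Prepend $\oplus\oplus\ominus$ to the word. This prefix returns every counter to $0$, so the signature is unchanged. Let $z_t\in\mathbb Z^{m+2}$ count the occurrences of each letter among the last $t$ letters.

*Step 1: A counter is determined by extrema.* Fix $\gamma$ and put $\sigma_t=\langle\gamma,z_t\rangle$. Let $T$ be the first index at which the maximum and minimum of $\sigma_0,\dots,\sigma_T$ differ by at least $2R$. The prefix $\oplus\oplus$ guarantees that $T$ exists.

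Suppose $\sigma_T$ is the maximum, and let $\mu$ be the minimum. We claim that the final counter value is $\mu+R$.

Let $y_t$ be the counter value $t$ letters before the end, and let $u_t=y_t+\sigma_t$. Then $u_t$ is obtained by clipping $u_{t+1}$ to the interval $I_t=[\sigma_t-R,\sigma_t+R]$. We have

$$u_T\ge\sigma_T-R\ge\mu+R.$$

For $t<T$, the inequalities $\mu\le\sigma_t<\mu+2R$ show that $\mu+R\in I_t$. Clipping to $I_t$ therefore preserves being at least $\mu+R$, and it fixes $\mu+R$. At an index with $\sigma_t=\mu$, the clipped value becomes exactly $\mu+R$. Hence $y_0=u_0=\mu+R$.

Symmetrically, if $\sigma_T$ is the minimum, the final value is the maximum minus $R$.

*Step 2: First occurrences modulo a prime suffice.* Choose a prime $p$ with $6R<p\le12R$. Since $\sigma_0=0$ and consecutive terms differ by at most $R$, all of $\sigma_0,\dots,\sigma_T$ lie in $(-3R,3R)$. They are determined by their residues modulo $p$.

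List the residues of the sequence $(\sigma_t)$ in order of first occurrence. Lift them one at a time to $(-3R,3R)$, stopping when two lifted values differ by at least $2R$. This recovers $\sigma_T$ and the opposite extremum. By Step 1, the list determines the counter.

*Step 3: One summary serves every counter.* Let $\phi(z)$ be the vector of all monomials of degree at most $p-1$ in the entries of $z$, evaluated in $\mathbb Z/p\mathbb Z$. Its dimension is at most $(m+3)^{p-1}$. Keep the index $t$ if $\phi(z_t)$ is outside the span of the $\phi(z_{t'})$ with $t'<t$. The summary is the ordered list of kept vectors $z_t\bmod p$. It does not depend on $\gamma$.

For any $\gamma$ and residue $a$, the indicator of $\langle\gamma,z\rangle\equiv a$ equals

$$1-(\langle\gamma,z\rangle-a)^{p-1}\pmod p,$$

which is a linear function of $\phi(z)$. At the first index where this function is nonzero, $\phi(z_t)$ cannot lie in the earlier span. Every first occurrence is therefore kept. By Step 2, the summary determines the signature.

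*Step 4: Counting.* A summary lists at most $(m+3)^{p-1}$ vectors, each with $p^{m+2}$ possible values. The number of summaries is at most

$$(p^{m+2}+1)^{(m+3)^{p-1}}\le2^{(m+3)^{2p}}\le2^{m^{48R}},$$

where the last inequality uses $m+3\le m^2$. ∎

**Proof of Lemma 4.3.** Measure numbers in units of $2^{-b}$, so that sums are clipped at $R=4^b-1$. Let $A_0$ be the set of possible initial states, of size at most $M_0=3\cdot2^\beta$. Let $A_\ell$ be the set of states that can occur after $\ell$ layers on any word over $A_0$.

We claim that a layer's output at position $i$ is determined by its input $h_i$ and the signature of $h_0\cdots h_{i-1}$. Fix $h_i$, so that $s_{ij}$ is a function of $h_j$.

1. Counters that increment on a single letter reveal which letters occur. This determines the maximal score.
2. Under either attention type, $e_{ij}$ is now a known function of $h_j$. Thus $Z_i$ is one of the counters.
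3. Given $Z_i$, each summand of $y_i$ in (1) is a known function of $h_j$. Every coordinate of $y_i$ is therefore one of the counters.

This applies to each head, and the rest of the layer is position-wise. The claim follows.

Put $K=48R+1$ and $M_{\ell+1}=2^{M_\ell^K}$. If $|A_\ell|\le M_\ell$, Lemma 4.2 bounds the number of signatures over $A_\ell$ by

$$2^{M_\ell^{48R}}\le M_{\ell+1}/M_\ell.$$

The claim then gives $|A_{\ell+1}|\le M_{\ell+1}$, so these bounds hold for all $\ell$.

The automaton stores the signature of the prefix at each of the levels $0,\dots,L-1$. On reading a pair, it computes that token's state at every level and updates the signatures. It has at most $\prod_{\ell<L}M_{\ell+1}/M_\ell\le M_L$ states.

Finally, let $W_\ell=M_\ell^{2K}$. Since $2K\le M_\ell^K$, we have $W_{\ell+1}\le2^{W_\ell}$. Also $W_0\le2^{2^{O(\beta+b)}}$. Hence

$$\log^*M_L\le L+\log^*W_0\le L+\log^*(\beta+b)+O(1).\qquad∎$$

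**Proof of Theorem 4.4.** The first statement is Lemma 4.1. For the second, suppose distinct $u,v\in\{0,1\}^{\lfloor N/2\rfloor}$ lead the automaton of Lemma 4.3 to the same state. Then $uu$ and $vu$, with a $0$ appended if $N$ is odd, receive the same answer. Only the first is in $\mathrm{COPY}$. The automaton therefore has at least $2^{\lfloor N/2\rfloor}$ states, and Lemma 4.3 gives the bound. ∎

### B.3 Proofs of the Constant-depth Results

**Proof of Theorem 4.5(a).** By Theorems 2.2 and 4.4, equality holds exactly when $\log^*N-\log^*\beta(N)$ is bounded above. This is equivalent to $\beta(N)\ge\log^{(k)}N$ for some $k$ and all large $N$. ∎

**Proof of Theorem 4.5(b).**

*The language.* Fix a power of two $s\ge2\cdot4^7$ such that $r=(\beta+\tfrac18)s<2^s-1$. At length $N$, let $m=\lfloor(\log N)/r\rfloor$. Cut the lowest $rm$ binary digits of $N$ into strings $\alpha_1,\dots,\alpha_m\in\{0,1\}^r$.

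Block $t$ consists of positions $ts,\dots,(t+1)s-1$. Let $\nu_t$ be the number written in binary in block $t$ of the input. For $1\le t\le m$, call block $t$ a *hit* if $1\le\nu_t\le r$ and bit $\nu_t$ of $\alpha_t$ is $1$. The language consists of the inputs with a hit. If $m\ge1$, then $N\ge2^{rm}\ge(m+2)s$, so blocks $0,\dots,m+1$ all exist.

*Recognition with $\beta+1$ bits.* Use precision $7$, and let the first PE bit be the one-bit sequence from Lemma 3.1. Each block has $s/8$ free positions and $\beta s$ further PE bits. Store $\alpha_t$ in these $r$ bits of block $t$, and store zeros in all other blocks. Constantly many addressing rounds give each token $i\bmod4s$.

Next, the first token of block $t+1$ reads all input and PE bits of block $t$. For each such bit location within a block, and each residue $\rho$ modulo $4$, use one coordinate of uniform attention with the following values:

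- Tokens in blocks congruent to $\rho-1$ have value $-1$.
- In blocks congruent to $\rho$, the token at that location has its bit as value.
- All other tokens have value $0$.

Let $t\ge1$ and $\rho\equiv t$. Since $s\cdot2^{-7}>2B$, block $t-1$ drives the sum to $-B$. At the start of block $t+1$, the output therefore exceeds $-B$ exactly when the bit is $1$. A constant-size circuit now detects a hit.

For $t=0$, all these tests return $1$. The token reads $\nu_0=2^s-1>r$ and reports no hit. A final layer takes the OR of all reports by Lemma A.2.

*Impossibility with $\beta$ bits.* Fix $m$, and consider inputs that vanish outside blocks $1,\dots,m$. As $N$ ranges over $[2^{rm},2^{rm+1})$, every tuple $(\alpha_1,\dots,\alpha_m)$ occurs. Different tuples define different functions of these blocks, as inputs with a single nonzero block show. There are thus $2^{rm}$ such functions.

Suppose a family with constant depth, constant precision and $\beta$-bit PEs recognizes the language. By Lemma 4.3, each of these functions is determined by three things:

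1. the $\beta$-bit PE labels of the first $(m+1)s$ positions;
2. an automaton of bounded size over a fixed alphabet;
3. the set of its states from which the fixed remainder of the sequence is accepted.

There are only $O(2^{\beta sm})$ choices. This is less than $2^{rm}$ for large $m$, a contradiction. ∎

### B.4 Proofs of the Looped Results

**Proof of Theorem 5.1.** Theorem 2.2 gives the containment in $\mathsf{FO}$-uniform $\mathsf{AC}^d$ for $d\ge1$.

For the constructions, we use the equality of $\mathsf{FO}$-uniform $\mathsf{AC}^d$ and $\mathsf{FO}[\log^dN]$ for $d\ge0$ (Immerman, 1999, Ch. 5). It says that every language in the class is defined by $O(\log^dN)$ copies of a fixed block of guarded quantifiers, followed by a fixed quantifier-free formula. There is a fixed tuple $\bar x$ of variables ranging over $\{0,\dots,N-1\}$, initially assigned constants. The atoms are input bits and the numerical predicates of equality, order, successor and BIT.

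Rewrite this formula using only NOR and $\neg\exists$. Number its subformulas from the inside out by pairs $(t,s)$, where $t\ge1$ counts copies of the block and $s$ is bounded. Create a gate $(t,s,\bar x)$ for every subformula and assignment. Number the gate by concatenating these entries in fields of $\Theta(\log N)$ bits, wide enough that its number exceeds $N$. Gate $N$ has no incoming wires and so has value $1$. The wires are as follows:

- A NOR subformula receives its children under the same assignment.
- A subformula $\neg\exists x_j\,\psi$ receives $\psi$ under all assignments that agree outside $x_j$.
- An atom $w_{x_j}$ receives gate $x_j$, whose value is $\neg w_{x_j}$.
- A numerical atom receives gate $N$ exactly when the atom is false.

This is a NOR circuit of depth $O(\log^dN)$ for the language. Its wire relation is a fixed Boolean combination of equality, order, successor and BIT tests on fields and hardwired constants.

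Each test has a constant-depth circuit with $O(\log N)$ unbounded-fan-in gates. Equality is bitwise. Order is an OR over the location of the first differing bit. Each carry in a successor is one AND. BIT is an OR over the possible bit indices.

Thus Lemma A.3 applies after Lemma 3.1, with no prescribed PE bits. The total depth is $\log^*N+O(\log^dN)$. Extra iterations of either looped layer preserve the answer, so for $d\ge1$ both can be looped $\Theta(\log^dN)$ times. ∎

**Proof of Proposition 5.2.** Let $R=4^b-1$.

(a) After $2R$ copies of a letter $a$, every counter is fixed by further copies of $a$. By the claim in the proof of Lemma 4.3, for $s\ge2R$ a layer maps $Xa^sY$ to $X'(a')^{s-2R}Y'$, where $X',a',Y'$ do not depend on $s$. By induction over the $L$ layers, lengthening a run of at least $2RL$ equal symbols does not change later outputs.

If $s,t\ge2RL$, the prefixes $0^{s+1}10^t$ and $0^s10^{t+1}$ are therefore both interchangeable with $0^s10^t$. For $s+t+2=\lfloor N/2\rfloor$, deciding $\mathrm{COPY}$ requires distinguishing them. Hence $4RL+2>\lfloor N/2\rfloor$.

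(b) Without a mask, every sum runs over the whole sequence. We claim that each token's state, at every depth, is determined by its initial state and the signature of the whole initial sequence. Indeed, fix that signature and assume the claim at one depth. The current states are then a fixed relabeling of $A_0$, so every counter used by the next layer is a counter over $A_0$.

Two first halves with equal signatures are thus interchangeable. Lemma 4.2 gives

$$\lfloor N/2\rfloor\le(3\cdot2^\beta)^{48R},$$

and so $\beta=\Omega(\log N)$. ∎
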